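# Extrapolated Parallel Subgradient Projections with One Stored Half-Space: Weak Convergence Without Bounded Subdifferentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex set theoretic recovery leads to a consistent, finite or countable system of inequalities in a Hilbert space. Combettes' extrapolated method of parallel subgradient projections (EMOPSP) converges weakly to a solution under admissible control when the constraint functionals are continuous and convex, with subdifferentials uniformly bounded on bounded sets. This last hypothesis cannot simply be deleted. We show that it becomes unnecessary once each step is followed by a small correction computed from a single stored half-space. The corrected method keeps the blocks, weights, relaxation range, and Fejér monotonicity of EMOPSP, and it evaluates no additional constraint. When the hypothesis does hold, it reduces to EMOPSP for suitable thresholds. For finitely many constraints, all used at each iteration, suitable weights and extrapolated relaxations give convergence with no correction. A second correction, which is only quasi-Fejér monotone, covers lower semicontinuous quasiconvex functionals that may take the value $+\infty$, provided that each is continuous at some solution. It also yields a bound on the number of significant violations that involves no Lipschitz constant.**

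## I. Introduction

In set theoretic image recovery, each item of information about an unknown image is turned into a constraint, and any image that meets all the constraints is accepted. If the images form a real Hilbert space $\Xi$ and the constraints are described by functionals $(g_i)_{i\in I}$, the task is to

$$\text{find } a\in S=\bigcap_{i\in I}S_i,\quad\text{where } S_i=\{a\in\Xi\mid g_i(a)\le0\}.\tag{1}$$

The extrapolated method of parallel subgradient projections (EMOPSP) of Combettes [11] linearizes a block of constraints at each iteration, averages the projections onto the resulting half-spaces, and extrapolates. The main theorem of [11] concerns continuous convex functionals with $S\ne\varnothing$. It asserts weak convergence to a point in $S$ when each constraint is used at bounded intervals (admissible control) and

$$(\forall\gamma>0)\quad \sup\{\|t\|\mid i\in I,\ \|a\|\le\gamma,\ t\in\partial g_i(a)\}<+\infty.\tag{2}$$

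Later work on block-iterative methods has kept either a bound of this kind or the demiclosedness property that it supplies. This has three drawbacks:

- in infinite dimension, a single continuous convex functional may violate (2);
- in any dimension, functionals with a barrier, such as the Poisson negative log-likelihood, are excluded;
- iteration counts depend on the slopes of the functionals far from $S$.

Our aim is to dispense with (2). Some change to the method is unavoidable, since EMOPSP may otherwise converge weakly to an infeasible point. Our main result, Theorem 1, shows that one additional vector and one additional scalar suffice, whatever the number of constraints. They describe a half-space obtained by averaging the steep linearizations met so far, and each EMOPSP step is followed by a short move along its inner normal. Under admissible control, the resulting method is Fejér monotone and converges weakly to a solution of *every* consistent countable system of continuous convex inequalities. The main theorem of [11] is the case in which the stored vector remains zero. We also show that the correction can be replaced by conditions on the weights and blocks, and that a different correction handles quasiconvex constraints.

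Section II fixes the notation and the assumptions. Section III reviews EMOPSP and later work. Section IV develops a convergence criterion based on the length of the orbit. The new methods and their convergence theorems are in Section V, and Section VI gives examples. Section VII concludes. The proofs are gathered in Appendix A and the acronyms in Appendix B.

## II. Preliminaries

### A. General Notations

We write $\mathbb N=\{0,1,\dots\}$. The scalar product, norm, and distance of $\Xi$ are $\langle\cdot\mid\cdot\rangle$, $\|\cdot\|$, and $d$, and $B(a,\gamma)$ is a closed ball. The $\eta$-section of a functional $g$ is $\sec(g,\eta)=\{a\in\Xi\mid g(a)\le\eta\}$. We put $x^+=\max\{0,x\}$. Empty sums, and suprema of empty sets of nonnegative numbers, are zero.

### B. Convex Analysis

The subdifferential of a convex functional $g$ at $a$ is the set $\partial g(a)$ of vectors $t$ such that $g(b)\ge g(a)+\langle b-a\mid t\rangle$ for all $b$. A sequence $(a_n)_{n\ge0}$ is Fejér monotone if

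$$(\forall n\in\mathbb N)(\forall c\in S)\quad\|a_{n+1}-c\|^2\le\|a_n-c\|^2,\tag{3}$$

and quasi-Fejér monotone if this holds up to a summable error. We use three standard facts [3].

- **(F1)** A real-valued lower semicontinuous (l.s.c.) convex functional on $\Xi$ is continuous. Its subdifferential is nonempty everywhere and bounded on a neighborhood of each point.
- **(F2)** Let $S\neq\varnothing$. If $(\|a_n-c\|)_{n\ge0}$ converges for every $c\in S$ and every weak sequential cluster point of $(a_n)_{n\ge0}$ lies in $S$, then $(a_n)_{n\ge0}$ converges weakly to a point in $S$.
- **(F3)** If nonnegative numbers satisfy $x_{n+1}\le x_n-x_n'+\xi_n$ and $\sum\xi_n<+\infty$, then $(x_n)_{n\ge0}$ converges and $\sum x_n'\le x_0+\sum\xi_n$.

### C. Assumptions

Throughout, $I$ is nonempty and at most countable, and $S\ne\varnothing$. Each result uses one of the following assumptions.

*Assumption A:* Every $g_i:\Xi\to\mathbb R$ is convex and continuous.

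*Assumption B:* Every $g_i:\Xi\to\,]-\infty,+\infty]$ has closed convex sections. Moreover, for every $i$ there are a point $c_i\in S$ and radii $r_i(\eta)>0$ such that

$$(\forall\eta>0)\quad B(c_i,r_i(\eta))\subset\sec(g_i,\eta).\tag{4}$$

Assumption B holds if each $g_i$ is l.s.c., quasiconvex, and continuous at some point of $S$. In particular, A implies B. Neither requires $S$ or any $S_i$ to have an interior point. The algorithms do not use $c_i$ or $r_i$.

We call a sequence $(a_n)_{n\ge0}$ *asymptotically feasible* if

$$(\forall i\in I)(\forall\eta>0)\quad d(a_n,\sec(g_i,\eta))\to0.\tag{5}$$

The distance to a closed convex set is weakly l.s.c. Hence the weak sequential cluster points of such a sequence lie in every $\sec(g_i,\eta)$ with $\eta>0$, and therefore in $S$.

## III. Subgradient Projection Methods

### A. EMOPSP: Extrapolated Method of Parallel Subgradient Projections

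EMOPSP combines subgradient projections, as used in [7], with the extrapolation of Pierra [21]. Let Assumption A hold and fix $\varepsilon\in\,]0,1[$. At iteration $n$, a nonempty block $I_n\subset I$ is selected whose violated part $V_n=\{i\in I_n\mid a_n\notin S_i\}$ is finite. For $i\in V_n$, one takes $t_{i,n}\in\partial g_i(a_n)$, which is nonzero because $S_i\neq\varnothing$, and sets

$$u_{i,n}=\frac{t_{i,n}}{\|t_{i,n}\|},\qquad s_{i,n}=\frac{g_i(a_n)}{\|t_{i,n}\|}.\tag{6}$$

The subgradient projection of $a_n$ is $a_n-s_{i,n}u_{i,n}$. Given nonnegative weights $(w_{i,n})_{i\in I_n}$ with sum 1, one forms

$$b_n=a_n-\lambda_n\sum_{i\in V_n}w_{i,n}s_{i,n}u_{i,n}.\tag{7}$$

EMOPSP is the recursion $a_{n+1}=b_n$. The relaxation $\lambda_n$ is governed by

$$L_n=\frac{\sum_{i\in V_n}w_{i,n}s_{i,n}^2}{\|\sum_{i\in V_n}w_{i,n}s_{i,n}u_{i,n}\|^2},\tag{8}$$

with $L_n=1$ if the numerator vanishes. Otherwise the denominator is positive, since $\langle a_n-c\mid u_{i,n}\rangle\ge s_{i,n}$ for $c\in S$. We require throughout that, for some constants $\delta_i>0$,

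$$0<\lambda_n\le(2-\varepsilon)L_n\quad\text{and}\quad(\forall i\in V_n)\ \ \lambda_nw_{i,n}\ge\delta_i.\tag{9}$$

The rules of [11] have the same upper bound and impose $\lambda_n\ge\varepsilon$ and $w_{i,n}\ge\delta>0$ on $V_n$. They imply (9) with $\delta_i=\varepsilon\delta$.

### B. Control

An *activation* of $i$ is an integer $n$ such that $i\in I_n$. The control is

- *static* if $I_n=I$ for all $n$;
- *admissible* if each $i$ has an activation among any $M_i$ consecutive iterations, for some integer $M_i\ge1$;
- *chaotic* if each $i$ has infinitely many activations.

Under Assumption A and (2), [11, Th. 3] gives weak convergence to a point in $S$ for admissible control. For chaotic control, [11, Th. 4] gives strong convergence if $S$ has an interior point, or if $I$ is finite and some $g_j$ has boundedly compact sections.

### C. Later Developments

Extrapolated block methods have been extended to general operators and inexact computations [12], to affine-convex problems [4], and to random blocks and relaxations [13]. Their weak convergence theorems rest on demiclosedness. For subgradient projections, that property is obtained from the boundedness of $\partial g_i$ on bounded sets [6, Ex. 3.5], which is equivalent to the boundedness of $g_i$ on bounded sets [1, Prop. 7.8]. The convergence results of [9] allow other weights but are finite dimensional.

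The work closest to ours is that of Bauschke, Chen, and Wang [2]. They show that demiclosedness can fail for the subgradient projector of a continuous convex functional. For one operator, they obtain strong convergence without it by projecting the initial point onto the intersection of *all* the half-spaces generated so far. The memory and the subproblems thus grow with $n$. Normalized subgradient methods with prescribed step lengths [16], [19], [22] also avoid global Lipschitz constants. They address the minimization of one functional and do not use the steps (7).

### D. Discussion

The role of (2) is to turn $s_{i,n}\to0$ into $g_i(a_n)\to0$. Without it, a badly violated constraint may contribute negligible steps while the other constraints carry the orbit along. The following example, included only as motivation, shows that this does happen.

*Example 1:* In $\ell^2$, there is a consistent problem made of one continuous convex inequality and countably many half-spaces for which an orbit of EMOPSP, with admissible control, the parameter rules of [11], and $\lambda_n=1$, converges weakly to a point outside $S$. □

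## IV. Feasibility and the Length of the Orbit

### A. Preamble

Under Assumption B, a *cut* for $g_i$ at $a\notin S_i$ is a pair $(u,s)$, with $\|u\|=1$ and $s\ge0$, such that for all $b\in\Xi$

$$g_i(b)<g_i(a)\ \Rightarrow\ \langle a-b\mid u\rangle\ge0,\qquad b\in S_i\ \Rightarrow\ \langle a-b\mid u\rangle\ge s.\tag{10}$$

We call $s$ its depth. A cut of depth 0 always exists, because $\{b\mid g_i(b)<g_i(a)\}$ is convex, has an interior point by (4), and does not contain $a$. The pair (6) is a cut, and (7)–(9) make sense for arbitrary cuts $(u_{i,n},s_{i,n})$. In statements made under Assumption A, the cuts are always those of (6).

Taking $b=c_i+r_i(\eta)u$ in (10) gives

$$g_i(a)>\eta>0\quad\Rightarrow\quad\langle a-c_i\mid u\rangle\ge r_i(\eta).\tag{11}$$

This inequality is classical in the study of normalized subgradient methods [16], [19], [22]. It holds however small the depth is.

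### B. One Extrapolated Step

Put

$$\beta_{i,n}=\lambda_nw_{i,n}s_{i,n},\qquad\sigma_n=\|b_n-a_n\|,\qquad G_n(c)=\sum_{i\in V_n}\beta_{i,n}\langle a_n-c\mid u_{i,n}\rangle,\tag{12}$$

and, for $\eta>0$,

$$A_i(\eta)=\{n\in\mathbb N\mid i\in I_n\text{ and }g_i(a_n)>\eta\}.$$

*Proposition 1:* Let Assumption B hold and let $c\in\bigcap_{i\in V_n}S_i$. Then

$$G_n(c)\ge\sigma_n^2/2,\qquad(\forall i\in V_n)\ \ G_n(c)\ge\delta_is_{i,n}^2,\tag{13}$$

$$\|b_n-c\|^2+\frac\varepsilon4\sigma_n^2\le\|a_n-c\|^2-\frac\varepsilon2G_n(c).\tag{14}$$

Moreover,

$$n\in A_i(\eta)\quad\Rightarrow\quad G_n(c_i)\ge r_i(\eta)\beta_{i,n}.\tag{15}$$

□

### C. A Convergence Criterion

Let $T_i(\eta)$ be the set of integers $n$ such that the latest activation of $i$ at or before $n$ exists and belongs to $A_i(\eta)$.

*Proposition 2:* Let Assumption A hold and let the control be admissible. Let $(a_n)_{n\ge0}$ be a sequence, with $b_n$ given by (7), such that for all $n\in\mathbb N$ and $c\in S$

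$$\|a_{n+1}-a_n\|\le2\sigma_n\quad\text{and}\quad\|a_{n+1}-c\|^2\le\|a_n-c\|^2-\frac\varepsilon2G_n(c).\tag{16}$$

1) We have $\sigma_n\to0$. For all $i\in I$, $\eta>0$, and $\kappa\ge0$, only finitely many $n\in A_i(\eta)$ satisfy $\|t_{i,n}\|\le\kappa$.

2) Suppose in addition that, for all $i\in I$ and $\eta>0$,

$$\lim_{n\to+\infty}\ \sup\Big\{\sum_{k=q}^p\sigma_k\ \Big|\ n\le q\le p,\ \{q,\dots,p\}\subset T_i(\eta)\Big\}=0.\tag{17}$$

Then $(a_n)_{n\ge0}$ is asymptotically feasible and converges weakly to a point in $S$. □

### D. Discussion

The bounds (13) are quadratic in the step, whereas (15) is linear. The displacements caused by a constraint while it is violated by more than $\eta$ therefore have finite total length. Condition (17) asks that the *whole* orbit move little during those periods. It is thus enough to give each steep constraint a fixed share of the motion.

## V. Extrapolated Methods Without Bounded Subdifferentials

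### A. Algorithm

Fix numbers $\mu_i>0$ with $\sum_{i\in I}\mu_i\le1$ and arbitrary thresholds $\kappa_i\in[0,+\infty[$. The *steep* indices at iteration $n$ are those in

$$K_n=\{i\in V_n\mid\|t_{i,n}\|>\kappa_i\}.$$

EMOPSP with memory (EMOPSP-M) starts from $a_0\in\Xi$, $z_{-1}=0$, and $\omega_{-1}=0$. At iteration $n$:

- the point $b_n$ is computed by (6)–(9);
- the memory is updated by

$$z_n=\frac12\Big(z_{n-1}+\sum_{i\in K_n}\mu_iu_{i,n}\Big),\qquad\omega_n=\frac12\Big(\omega_{n-1}+\sum_{i\in K_n}\mu_i\langle a_n\mid u_{i,n}\rangle\Big);\tag{18}$$

- the size of the correction is determined by

$$d_n=(\omega_n-\langle b_n\mid z_n\rangle)^+,\qquad\rho_n=\frac{\varepsilon\sigma_n^2}{8(\sigma_n+d_n)},\tag{19}$$

  with $\rho_n=0$ if $\sigma_n=0$;
- the new iterate is

$$a_{n+1}=b_n-\rho_nz_n.\tag{20}$$

The stored half-space is $\{a\mid\langle a\mid z_n\rangle\le\omega_n\}$. It contains $S$, and it equals $\Xi$ when $z_n=0$. The point $b_n$ may already lie in it, so that moving further inside may increase the distance to some solutions. Formula (19) limits the increase in squared distance to the term $\varepsilon\sigma_n^2/4$ set aside in (14).

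Aggregating inequalities and reusing past subgradients are old devices for acceleration [5], [15]. Here they serve to enforce (17).

### B. Convergence

*Theorem 1:* Let Assumption A hold. Every orbit $(a_n)_{n\ge0}$ of EMOPSP-M is Fejér monotone and satisfies

$$\|a_{n+1}-b_n\|\le\frac\varepsilon8\|b_n-a_n\|.$$

Under admissible control, it is asymptotically feasible and converges weakly to a point in $S$. □

Theorem 1 contains [11, Th. 3]. Indeed, suppose that (2) holds, fix $c\in S$, and let $\zeta$ bound the subgradients on $B(c,\|a_0-c\|)$. With $\kappa_i=\zeta$, no index is ever steep. Hence $z_n=0$ for all $n$, and the orbits of EMOPSP-M from $a_0$ are exactly those of EMOPSP.

The theorem holds for all thresholds, and the algorithm does not use the $M_i$. We know of no earlier Fejér monotone block-iterative method with bounded memory that is proved to solve (1) under Assumption A alone. Compared with [2], it stores one half-space instead of all of them and treats countably many constraints by blocks. Its convergence, however, is weak.

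### C. Balanced Weights

If the weights and the blocks can be adapted, no correction is needed.

*Theorem 2:* Let Assumption A hold and let $a_{n+1}=b_n$ be generated by (6)–(9) under admissible control. Suppose that

$$(\forall n\in\mathbb N)(\forall i\in K_n)\quad i\in I_{n+1}\ \text{ and }\ w_{i,n}s_{i,n}\ge\mu_i\sum_{j\in V_n}w_{j,n}s_{j,n}.\tag{21}$$

Then $(a_n)_{n\ge0}$ is Fejér monotone and asymptotically feasible, and it converges weakly to a point in $S$. The inequalities in (9) and (21) are satisfied, with $\delta_i=\varepsilon\mu_i^2$, by

$$w_{i,n}=\frac{\mu_i/s_{i,n}}{\sum_{j\in V_n}\mu_j/s_{j,n}}\quad(i\in V_n),\qquad\varepsilon L_n\le\lambda_n\le(2-\varepsilon)L_n.\tag{22}$$

□

Any admissible sequence of finite blocks can be made to meet the first condition in (21) by appending $K_n$ to the next block. Extrapolation is essential to the estimate for (22): individual weights may be arbitrarily small, and it is $L_n$ that keeps $\lambda_nw_{i,n}$ away from zero. Static control and equal $\mu_i$ give the following statement.

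*Corollary 1:* Let Assumption A hold with $I$ finite. Let $V_n$ consist of all the constraints violated at $a_n$, and let $\tau_n\in[\varepsilon,2-\varepsilon]$. Then the sequence

$$a_{n+1}=a_n-\tau_n\frac{\sum_{i\in V_n}s_{i,n}}{\|\sum_{i\in V_n}u_{i,n}\|^2}\sum_{i\in V_n}u_{i,n},\tag{23}$$

with $a_{n+1}=a_n$ if $V_n=\varnothing$, converges weakly to a point in $S$. □

Iteration (23) is a surrogate constraint method with equal weights on the unit normals; see [15], [23]. What is new is its convergence in Hilbert space without (2).

### D. Quasiconvex Constraints

Under Assumption B all the depths may vanish, and then (7) does not move. We therefore place a floor under them. For $i\in V_n$, define a level and a counter by

$$\ell_{i,n}=\min\{\ell\in\mathbb N\mid g_i(a_n)>2^{-\ell}\},\qquad N_{i,n}=\operatorname{card}\{k\le n\mid i\in V_k,\ \ell_{i,k}=\ell_{i,n}\}.\tag{24}$$

Fix $\theta>0$ and $\alpha\in\,]1/2,1[$. EMOPSP with a floor (EMOPSP-F) computes $b_n$ by (7)–(9) from arbitrary cuts and sets

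$$a_{n+1}=b_n-\sum_{i\in V_n}\mu_i(\varphi_{i,n}-s_{i,n})^+u_{i,n},\qquad\varphi_{i,n}=\frac{\theta}{(4^{\ell_{i,n}}+N_{i,n})^{\alpha}}.\tag{25}$$

Overshoots governed by a counter of corrections are used for finite termination when the solution set has an interior point; see [17], where the counter is credited to Polyak. Here a separate counter is kept for each constraint and each level. Put

$$F=\frac{\theta^2}{(2\alpha-1)(1-4^{1-2\alpha})},\qquad\nu_i=\min\Big\{\frac{\varepsilon\delta_i}2,\,2\mu_i\Big\},\qquad E_i=\|a_0-c_i\|^2+\frac{5F}\varepsilon.\tag{26}$$

*Theorem 3:* Let Assumption B hold. Every orbit of EMOPSP-F is quasi-Fejér monotone, and the following hold.

1) Under any control, for all $i\in I$ and $\ell\in\mathbb N$,

$$\operatorname{card}A_i(2^{-\ell})\le\max\Big\{4^\ell,\ \Big(\frac{2E_i}{\theta\nu_i\,r_i(2^{-\ell})}\Big)^{1/(1-\alpha)}\Big\}.\tag{27}$$

2) Under admissible control, the orbit is asymptotically feasible and converges weakly to a point in $S$.

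3) Suppose that $a_0$ and the constants of the method are deterministic, that the blocks and iterates are random variables, and that $\mathsf P(i\in I_n\mid a_n)\ge\pi_i$ almost surely for all $i$ and $n$, with constants $\pi_i>0$. Then the conclusion of 2) holds almost surely. □

If $g_i$ is convex, one may take $r_i(\eta)=\eta\,r_i(1)$ for $\eta\le1$. The number of activations with a violation larger than $\eta$ is then $O(\eta^{-1/(1-\alpha)})$, and the exponent can be chosen arbitrarily close to 2. For EMOPSP under (2), (13) and (14) give a count of order $\zeta^2\eta^{-2}$. No such $\zeta$ enters (27).

*Theorem 4:* Let Assumption B hold. Under chaotic control, an orbit of EMOPSP-F converges strongly to a point in $S$ in each of the following cases:

1) $S$ has an interior point;
2) $I$ is finite and the orbit has a strong cluster point. □

Since the orbits are bounded, we obtain the following.

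*Corollary 2:* Let Assumption B hold, with $\dim\Xi<+\infty$ and $I$ finite. Under chaotic control, every orbit of EMOPSP-F converges to a point in $S$. □

These results contain [11, Ths. 3 and 4]. If the cuts are those of (6) and $\|t_{i,n}\|\le\zeta$, then

$$s_{i,n}>2^{-\ell_{i,n}}/\zeta\ge\varphi_{i,n}/(\theta\zeta).$$

Thus, under (2), each orbit of EMOPSP is an orbit of EMOPSP-F for small $\theta$. If, moreover, the control is chaotic and some $g_j$ has boundedly compact sections, then (27) provides a strong cluster point.

The quasiconvex projection methods of [10] and [20] are finite dimensional and build Hölder constants into their steps. The Hilbert space method of [8] assumes that the generalized subgradients it uses are bounded. Theorems 3 and 4 need neither kind of hypothesis.

## VI. Examples

### A. An Exponential Constraint

Let $\Omega$ be a bounded planar domain and let $\Xi=H_0^1(\Omega)$, normed by $\|\nabla a\|_{L^2}$. Large amplitudes can be limited through

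$$g(a)=\int_\Omega(e^{a^2}-1)-\gamma,\qquad\gamma>0.$$

This convex functional is finite everywhere, but it is unbounded on $B(0,R)$ when $R^2>4\pi$ [18]. It is l.s.c. by Fatou's lemma, hence continuous. Thus (2) fails. Theorems 1 and 2 apply to every consistent countable system of continuous convex constraints that includes $g$.

### B. Poisson Data

Let $\Xi$ be Euclidean. Given finitely many counts $x_k>0$ and nonzero vectors $h_k$, let

$$g(a)=\sum_k\big(\langle a\mid h_k\rangle-x_k\ln\langle a\mid h_k\rangle\big)-\gamma$$

if all the $\langle a\mid h_k\rangle$ are positive, and $g(a)=+\infty$ otherwise. This functional is convex, l.s.c., and continuous on its open domain. It therefore meets Assumption B in any consistent problem.

Inside the domain, (6) provides a cut. Outside it, one chooses $k$ with $\langle a\mid h_k\rangle\le0$ and takes $u=-h_k/\|h_k\|$ and $s=\langle a\mid u\rangle$. EMOPSP-F thus applies even when other constraints drive the iterates out of the domain.

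### C. Remarks

No bound like (27) holds for EMOPSP or EMOPSP-M. Consider the single constraint $g(a)=e^{Ka}-1$ on $\mathbb R$, with $K\ge2$ and $a_0=1$. Condition (4) holds with center $-1$ and radius 1, so (27) is independent of $K$. On the other hand, the depths are at most $1/K$, and the steps of EMOPSP and EMOPSP-M are at most $4/K$. These two methods therefore spend at least $K/8$ iterations in $[1/2,1]$, where $g>1$.

The examples above are analytical, and we make no claim about numerical performance.

## VII. Conclusion

With one stored half-space, extrapolated parallel subgradient projections converge weakly to a solution of every consistent countable system of continuous convex inequalities under admissible control. Fejér monotonicity is preserved, and no bound on the subdifferentials is needed. Balanced weights have the same effect when steep constraints are carried over to the next block. If quasi-Fejér monotonicity is acceptable, a floor under the depths extends the result to l.s.c. quasiconvex functionals that are each continuous at some solution.

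## Appendix A
## Proofs

*Proof of Proposition 1:* By (10), $\langle a_n-c\mid u_{i,n}\rangle\ge s_{i,n}$ for $i\in V_n$. Hence every term of $G_n(c)$ is nonnegative, and the $i$th term is at least $\beta_{i,n}s_{i,n}\ge\delta_is_{i,n}^2$. By (8) and (9),

$$\sigma_n^2=\frac{\lambda_n}{L_n}\sum_{i\in V_n}\beta_{i,n}s_{i,n}\le(2-\varepsilon)G_n(c).$$

This proves (13). Next,

$$\|b_n-c\|^2=\|a_n-c\|^2-2G_n(c)+\sigma_n^2\le\|a_n-c\|^2-\varepsilon G_n(c).$$

Adding $\varepsilon\sigma_n^2/4\le\varepsilon G_n(c)/2$ gives (14). To get (15), keep only the $i$th term of $G_n(c_i)$ and apply (11). ◊

*Proof of Proposition 2:* 1) Summing (16) shows that $\sum_nG_n(c)<+\infty$ for $c\in S$. By (13), $\sigma_n\to0$ and $\sum_{n\in A_i(\eta)}s_{i,n}^2<+\infty$. If $n\in A_i(\eta)$ and $\|t_{i,n}\|\le\kappa$, then $\kappa s_{i,n}>\eta$. This can occur only finitely often.

2) Fix $i$ and $\eta$, and let $\Lambda_n$ be the supremum in (17). We claim that infinitely many activations of $i$ lie outside $A_i(\eta)$. Otherwise $A_i(\eta)$ is infinite and $T_i(\eta)$ contains all large integers. Then (17) gives $\sum_k\sigma_k<+\infty$, so $(a_n)_{n\ge0}$ converges strongly by (16). By (F1), $(t_{i,n})_{n\in A_i(\eta)}$ is bounded, which contradicts 1).

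Given $n$, let $q$ be the first activation of $i$ with $q\ge n$. Let $p$ be the first activation with $p\ge n$ and $p\notin A_i(\eta)$. Then $q\le n+M_i-1$, every $k$ with $q\le k<p$ belongs to $T_i(\eta)$, and $a_p\in\sec(g_i,\eta)$. Therefore

$$d(a_n,\sec(g_i,\eta))\le\|a_n-a_p\|\le2\sum_{k=n}^{n+M_i-1}\sigma_k+2\Lambda_n\to0.$$

Thus (5) holds. Since (16) implies (3), (F2) gives the weak convergence. ◊

*Proof of Theorem 1:* We proceed in four steps.

*Step 1: Fejér monotonicity.* Let $f_n(x)=\omega_n-\langle x\mid z_n\rangle$. It follows from (18) by induction that $\|z_n\|\le1$ and

$$(\forall x\in\Xi)\quad f_n(x)=\sum_{m=0}^n2^{m-n-1}\sum_{i\in K_m}\mu_i\langle a_m-x\mid u_{i,m}\rangle.\tag{A1}$$

For $x=c\in S$, every term of this sum is nonnegative by (10). From (19),

$$\rho_n\le\varepsilon\sigma_n/8\quad\text{and}\quad8\rho_n(\sigma_n+d_n)=\varepsilon\sigma_n^2.\tag{A2}$$

Hence $\|a_{n+1}-b_n\|\le\varepsilon\sigma_n/8$ and $\|a_{n+1}-a_n\|\le2\sigma_n$. Moreover,

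$$\rho_n^2+2\rho_nd_n\le2\rho_n(\sigma_n+d_n)=\varepsilon\sigma_n^2/4.$$

Let $c\in S$. Since $\langle b_n-c\mid z_n\rangle=f_n(c)-f_n(b_n)\ge f_n(c)-d_n$, (14) yields

$$\begin{aligned}\|a_{n+1}-c\|^2&\le\|b_n-c\|^2-2\rho_nf_n(c)+2\rho_nd_n+\rho_n^2\\&\le\|a_n-c\|^2-\frac\varepsilon2G_n(c)-2\rho_nf_n(c).\end{aligned}\tag{A3}$$

This proves (3) and (16), and it shows that $\sum_n\rho_nf_n(c)<+\infty$.

From now on the control is admissible, and $i\in I$ and $\eta>0$ are fixed.

*Step 2: The $\rho_n$ are summable over $T_i(\eta)$.* Let $n\in T_i(\eta)$ and let $m\le n$ be the latest activation of $i$. Then $m\in A_i(\eta)$ and $n-m\le M_i-1$. If $n$ is large, part 1) of Proposition 2 shows that $i\in K_m$. Keeping the corresponding term of (A1) and using (11), we get

$$f_n(c_i)\ge2^{-M_i}\mu_i\,r_i(\eta).$$

Step 1 with $c=c_i$ therefore gives

$$\sum_{n\in T_i(\eta)}\rho_n<+\infty.\tag{A4}$$

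*Step 3: The $\rho_n$ control the length of the orbit.* Put $D_{-1}=0$ and

$$D_n=\sigma_n+\tfrac12D_{n-1}=\sum_{k=0}^n2^{k-n}\sigma_k.$$

Since $\sigma_n\to0$, we have $D_n\to0$. For $m\le n$, Step 1 gives $\|a_m-b_n\|\le\sigma_n+2\sum_{k=m}^{n-1}\sigma_k$. Inserting this in (A1) and using $\sum_{m=0}^k2^{m-n-1}\le2^{k-n}$, we obtain

$$d_n\le\sum_{m=0}^n2^{m-n-1}\|a_m-b_n\|\le\sigma_n+2\sum_{k=0}^{n-1}2^{k-n}\sigma_k.$$

Thus $\sigma_n+d_n\le2D_n$. By (A2) and the inequality $\sqrt{xy}\le x+y/4$,

$$\sigma_n\le\Big(\frac{16}\varepsilon\rho_nD_n\Big)^{1/2}\le\frac{16}\varepsilon\rho_n+\frac{D_n}4.\tag{A5}$$

Let $q\le p$. Summing the recursion for $D_n$ gives

$$\sum_{n=q}^pD_n\le2\sum_{n=q}^p\sigma_n+D_{q-1}.$$

Summing (A5) and rearranging, we conclude that

$$\sum_{n=q}^p\sigma_n\le\frac{32}\varepsilon\sum_{n=q}^p\rho_n+\frac{D_{q-1}}2.\tag{A6}$$

*Step 4: Conclusion.* If $n\le q\le p$ and $\{q,\dots,p\}\subset T_i(\eta)$, the right-hand side of (A6) is at most

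$$\frac{32}\varepsilon\sum_{k\in T_i(\eta),\,k\ge n}\rho_k+\frac12\sup_{k\ge n-1}D_k.$$

This tends to 0 by (A4) and because $D_k\to0$. Hence (17) holds, and Proposition 2 completes the proof. ◊

*Proof of Theorem 2:* Since $a_{n+1}=b_n$, (14) gives (16) and $\sum_nG_n(c_i)<+\infty$ for every $i$. Let $n\in T_i(\eta)$ be large and let $m\le n$ be the latest activation of $i$. As $m>n-M_i$, part 1) of Proposition 2 gives $i\in K_m$. By (21), $m+1$ is also an activation of $i$, which forces $n=m$. Then (21) and (15) yield

$$\sigma_n\le\sum_{j\in V_n}\beta_{j,n}\le\frac{\beta_{i,n}}{\mu_i}\le\frac{G_n(c_i)}{\mu_i\,r_i(\eta)}.$$

Hence $\sum_{n\in T_i(\eta)}\sigma_n<+\infty$. This implies (17), and Proposition 2 applies.

Now consider (22) with $V_n\ne\varnothing$, and put $Z_n=\sum_{j\in V_n}\mu_j/s_{j,n}$. Then $w_{i,n}s_{i,n}=\mu_i/Z_n$, and the inequality in (21) follows from $\sum_j\mu_j\le1$. Furthermore, for $i\in V_n$,

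$$L_n=Z_n\frac{\sum_{j\in V_n}\mu_js_{j,n}}{\|\sum_{j\in V_n}\mu_ju_{j,n}\|^2}\ge Z_n\mu_is_{i,n}.\tag{A7}$$

Therefore $\lambda_nw_{i,n}\ge\varepsilon\mu_i^2$. ◊

*Proof of Corollary 1:* Take $I_n=I$, $\mu_i=1/\operatorname{card}I$, the weights (22), and $\lambda_n=\tau_nL_n$. By the identity in (A7), (7) becomes (23), and Theorem 2 applies. ◊

*Proof of Theorem 3:* Put $y_n=b_n-a_{n+1}$ and $\xi_n=5\|y_n\|^2/\varepsilon$. By the Cauchy–Schwarz inequality, $\|y_n\|^2\le\sum_{i\in V_n}\mu_i\varphi_{i,n}^2$. For a fixed $i$, each value of the pair $(\ell_{i,n},N_{i,n})$ occurs at most once, so

$$\sum_{n:\,i\in V_n}\varphi_{i,n}^2\le\theta^2\sum_{\ell\ge0}\sum_{N\ge1}(4^\ell+N)^{-2\alpha}\le\frac{\theta^2}{2\alpha-1}\sum_{\ell\ge0}4^{\ell(1-2\alpha)}=F.$$

Hence $\sum_n\xi_n\le5F/\varepsilon$.

Let $c\in\bigcap_{i\in V_n}S_i$. Using $2\sigma_n\|y_n\|\le\varepsilon\sigma_n^2/4+4\|y_n\|^2/\varepsilon$ and (14), we find

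$$\begin{aligned}\|a_{n+1}-c\|^2&\le\|b_n-c\|^2-2\langle a_n-c\mid y_n\rangle+2\sigma_n\|y_n\|+\|y_n\|^2\\&\le\|a_n-c\|^2-H_n(c)+\xi_n,\end{aligned}\tag{A8}$$

where

$$H_n(c)=\sum_{i\in V_n}\Big(\frac\varepsilon2\beta_{i,n}+2\mu_i(\varphi_{i,n}-s_{i,n})^+\Big)\langle a_n-c\mid u_{i,n}\rangle.\tag{A9}$$

Every term of (A9) is nonnegative, so the orbit is quasi-Fejér monotone. By (F3), for each $c\in S$ the sequence $(\|a_n-c\|)_{n\ge0}$ converges and $\sum_nH_n(c)\le\|a_0-c\|^2+5F/\varepsilon$. Since $H_n(c)\ge\varepsilon\sigma_n^2/4$ by (13), it follows that

$$\|a_{n+1}-a_n\|\le\sigma_n+\|y_n\|\to0.$$

1) The $i$th coefficient in (A9) is at least

$$\nu_i\big(s_{i,n}+(\varphi_{i,n}-s_{i,n})^+\big)\ge\nu_i\varphi_{i,n}.$$

Taking $c=c_i$ and using (11), we get

$$\nu_i\,r_i(2^{-\ell})\sum_{n\in A_i(2^{-\ell})}\varphi_{i,n}\le E_i.\tag{A10}$$

Note that $n\in A_i(2^{-\ell})$ if and only if $i\in V_n$ and $\ell_{i,n}\le\ell$. Suppose that this set has at least $Q$ elements, where $Q\ge4^\ell$ is an integer. Each of its first $Q$ elements satisfies $N_{i,n}\le Q$, and hence $\varphi_{i,n}\ge\theta(2Q)^{-\alpha}$. The sum in (A10) is then at least $\theta Q^{1-\alpha}/2$. This proves (27).

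2) By 1), every set $A_i(\eta)$ is finite. For large $n$, the first activation $q\ge n$ of $i$ thus satisfies $a_q\in\sec(g_i,\eta)$, and $q<n+M_i$. Since $\|a_{k+1}-a_k\|\to0$, (5) holds, and (F2) applies.

3) Conditioning on $a_n$ gives

$$\pi_i\sum_n\mathsf P\big(g_i(a_n)>2^{-\ell}\big)\le\sum_n\mathsf P\big(n\in A_i(2^{-\ell})\big)=\mathsf E\operatorname{card}A_i(2^{-\ell}).$$

The right-hand side is finite because the bound (27) is deterministic. By the Borel–Cantelli lemma, almost surely, for each of the countably many pairs $(i,\ell)$ we have $g_i(a_n)\le2^{-\ell}$ for all large $n$. Thus (5) holds almost surely, and (F2) applies to each such orbit. ◊

*Proof of Theorem 4:* We keep the notation of the preceding proof.

1) Let $B(c,r)\subset S$ with $r>0$. Applying (10) to $b=c+ru_{i,n}$ gives $\langle a_n-c\mid u_{i,n}\rangle\ge r$ for all $i\in V_n$. By (A9),

$$H_n(c)\ge r\big(\varepsilon\sigma_n/2+2\|y_n\|\big).$$

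Hence $\sum_n\|a_{n+1}-a_n\|<+\infty$, and the orbit converges strongly to some $a$. Since $i$ has infinitely many activations and $A_i(\eta)$ is finite, infinitely many iterates lie in the closed set $\sec(g_i,\eta)$. So does $a$. As $i$ and $\eta>0$ are arbitrary, $a\in S$.

2) We adapt the trapping argument of [11, Th. 4]. Let $a$ be a strong cluster point, and suppose that $J=\{i\in I\mid a\notin S_i\}$ is nonempty. Since $J$ is finite and the sections are closed, there are $\eta>0$ and $\gamma>0$ such that $g_i>\eta$ on $B(a,\gamma)$ for all $i\in J$. Choose $p$ larger than every element of the finite set $\bigcup_{i\in J}A_i(\eta)$ and such that

$$\|a_n-a\|^2+\sum_{k\ge n}\xi_k\le\gamma^2\tag{A11}$$

holds for $n=p$.

Suppose that (A11) holds for some $n\ge p$. Then $a_n\in B(a,\gamma)$. This forces $I_n\cap J=\varnothing$, since otherwise $n$ would belong to some $A_i(\eta)$ with $i\in J$. Thus (A8) applies with $c=a$, and it gives (A11) for $n+1$.

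By induction, no index in $J$ is activated from iteration $p$ on, which contradicts the control. Hence $a\in S$. The sequence $(\|a_n-a\|)_{n\ge0}$ therefore converges, and its limit is 0. ◊

*Verification of Example 1:* As in Hundal's construction [14], the orbit turns slowly through an orthonormal basis. Let $(e_k)_{k\ge0}$ be the canonical basis of $\ell^2$ and put

$$g_0(a)=\sup_{k\ge1}\exp\big(4^k(2\langle a\mid e_k\rangle-1)\big)-\langle a\mid e_0\rangle.$$

This functional is finite, convex, and l.s.c., hence continuous. Moreover, $g_0(e_0)<0<g_0(0)$.

For $n\in\mathbb N$, write $n+2=2^k+j$ with $k=k(n)\ge1$ and $0\le j<2^k$. Put $\psi_n=\pi/2^{k+1}$ and

$$x_n=\cos(j\psi_n)e_k+\sin(j\psi_n)e_{k+1}.$$

Then $\langle x_n\mid x_{n+1}\rangle=\cos\psi_n$, $\sum_n4^{-k(n)}=1$, and $\Pi=\prod_n\cos\psi_n>0$. Define

$$R_0=4/\Pi,\qquad R_{n+1}=R_n\cos\psi_n-3\cdot4^{-k(n)},\qquad p_n=R_nx_n.$$

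We have $1\le R_n\le R_0$, and $(p_n)_{n\ge0}$ converges weakly to 0.

At $p_n$, the supremum in $g_0$ exceeds 1 and is attained at some $l\in\{k,k+1\}$. Hence $2\cdot4^lg_0(p_n)e_l-e_0\in\partial g_0(p_n)$. The corresponding subgradient projection $q_n$ satisfies $\|q_n-p_n\|\le4^{-k}$. For $c\in\{0,e_0\}$, it follows that

$$\langle q_n-p_{n+1}\mid c-p_{n+1}\rangle\le4^{-k}+R_{n+1}\big(R_{n+1}-R_n\cos\psi_n+4^{-k}\big)\le-4^{-k}.$$

The half-space

$$S_{n+1}=\{a\mid\langle q_n-p_{n+1}\mid a-p_{n+1}\rangle\le0\}$$

therefore contains 0 and $e_0$ in its interior, and $p_{n+1}$ is the projection of $q_n\notin S_{n+1}$ onto it. Let $I=\mathbb N$ and $g_i=d(\cdot,S_i)$ for $i\ge1$. Then $e_0\in S$.

Start from $a_0=p_0$. Select the index 0 at iteration $2n$ and the index $n+1$ at iteration $2n+1$, with weight 1 and relaxation 1. Add to each block all the nonviolated indices, with weight 0, as [11] permits. The orbit is $p_0,q_0,p_1,q_1,\dots$, and it converges weakly to $0\notin S_0$. Each half-space contains all but finitely many iterates, so each $i\ge1$ belongs to all but finitely many blocks. The control is thus admissible. ◊

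## Appendix B
## Acronyms

| Acronym | Meaning |
|---|---|
| EMOPSP | Extrapolated method of parallel subgradient projections: (6)–(9) with $a_{n+1}=b_n$. |
| EMOPSP-F | EMOPSP with a floor: (7)–(10), (24), (25). |
| EMOPSP-M | EMOPSP with memory: (6)–(9), (18)–(20). |
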